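\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A.\arabic{alemma}}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\smin}{s_{\min}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bB}{\mathbf B}
\newcommand{\bS}{\mathbf S}
\newcommand{\bU}{\mathbf U}
\newcommand{\bX}{\mathbf X}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bGam}{\boldsymbol\Gamma}
\newcommand{\bSig}{\boldsymbol\Sigma}
\newcommand{\one}{\mathbf 1}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
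\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}

\title{Hotelling's $T^2$ and the smallest sample eigenvalue after dimension
reduction: normal-theory tails for fixed $n-p$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ observations from a linear model with i.i.d.\ standardized
innovations. They are mapped from an arbitrarily large dimension to dimension
$p$ by any nonrandom matrix that leaves the population covariance nonsingular.
If $n-p$ is fixed and the innovations have $2+\delta$ moments, the $F$
approximation to the upper tail of Hotelling's $T^2$ has vanishing relative
error down to probabilities $e^{-cn}$, uniformly over the reduction matrix.
Neither symmetry nor a density is assumed. The same holds, under finite variance
alone, for the lower tail of the smallest eigenvalue of the whitened sample
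covariance matrix, compared with its Wishart counterpart. For every $p<n$ we also
prove, under finite variance, the Rudelson--Vershynin bound for this eigenvalue,
with constants that depend only on the law of the innovations.
\end{abstract}

\section{Introduction}

Let the $q$-dimensional observations follow the linear model
\begin{equation}
\by_j=\bmu+\bGam\bx_j,\qquad 1\le j\le n,
\end{equation}
where $\bGam$ is $q\times m$ and $\bX=(\bx_1,\dots,\bx_n)$ has i.i.d.\
standardized entries. Hotelling's statistic \cite{Hot} is undefined for $q\ge n$.
A common remedy is to work with $\bz_j=\bU\by_j$, where $\bU$ is a $p\times q$
matrix and $p<n$; see Lopes et al.\ \cite{LJW} and Srivastava et al.\ \cite{SLR}.
This leads to
\begin{equation}
\mathbb S_n=\frac1n\sum_{j=1}^n(\bz_j-\bar\bz)(\bz_j-\bar\bz)^\top,\qquad
T^2=n(\bar\bz-\bU\bmu)^\top\mathbb S_n^{-1}(\bar\bz-\bU\bmu),
\end{equation}
with $T^2=\infty$ if $\mathbb S_n$ is singular. For normal data,
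$(n-p)T^2/(np)$ has the $F_{p,n-p}$ law for every $p\le n-1$.

Yang, Liu, Pan and Zhou \cite{YLPZ} studied this model for non-normal data with
$q$ and $m$ unrestricted, with a view to the limit law of $T^2$. They assume four
moments and a strong reduction, $p=O(n^{1-\eta})$, under which the whitened
sample covariance matrix is close to the identity. We ask how little reduction is
enough. When $p$ is close to $n$ the sample covariance matrix is nearly singular,
and its inverse is sensitive to arithmetic structure in the data. We show that
the normal theory nevertheless survives for fixed $n-p$, for every $\bU$, and
even for exponentially small tail probabilities.

Earlier work on $T^2$ for non-normal data mostly concerns the case without
reduction. Pan and Zhou \cite{PZ} proved a CLT for $p/n\to\gamma\in(0,1)$ under
four moments. Li, Pan and Zhou \cite{LPZ} weakened this to a tail condition of
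order $5/2$, which they showed to be sharp. They also proved the $F$
approximation in Kolmogorov distance for all $p<n$, including fixed $n-p$, when
the entries are symmetric with finite variance. For large and moderate deviations
from the chi-square limit, see Dembo and Shao \cite{DS} and Liu et al.\
\cite{LSSX}.

The invertibility question has a longer history. For a $p\times n$ matrix with
i.i.d.\ subgaussian entries and $d=n-p+1$, Rudelson and Vershynin
\cite{RV08,RV09} proved
\begin{equation}\label{rv}
\P\big(\smin\le\eps d/\sqrt n\big)\le(C\eps)^d+e^{-cn}.
\end{equation}
Under finite variance, Rebrova and Tikhomirov \cite{RT} obtained \eqref{rv} for
$d=1$, and Livshyts \cite{Liv} obtained it for all $d$ with $\eps\log(1/\eps)$ in
place of $\eps$ on the right. Dabagia and Fernandez \cite{DF} removed the
logarithm under $2+\beta$ moments. Tao and Vu \cite{TV} proved that Edelman's
limit law \cite{Ede} is universal under a high moment condition. Sah,
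Sahasrabudhe and Sawhney \cite{SSS} showed, for square subgaussian matrices, that
the relative error vanishes down to exponentially small probabilities. For recent
work on the related Spielman--Teng conjecture see \cite{Gong,HC}. Letwin and
Polavarapu \cite{LP} treat products with an invertible square factor, and
H\"aggblom \cite{Hag} studies universality under deterministic preconditioning.

Dimension reduction produces a matrix $\bB\bX$ in which $\bB$ is $p\times m$ and
$m$ is arbitrarily large. Its rows are dependent, and a union bound over the $m$
underlying coordinates is not available. Vershynin \cite{Ver} bounded its largest
singular value independently of $m$. Our results concern the other end of the
spectrum.

Section 2 states three theorems. Section 3 derives them from five lemmas, which
are proved in Appendices A.1--A.5.

\section{Tail probabilities after dimension reduction}

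\textbf{Assumptions.}

{\it (A.1) The entries of the $m\times n$ matrix $\bX$ are independent copies of a
real variable $\xi$ with $\E\xi=0$ and $\E\xi^2=1$. The law of $\xi$ is fixed.

(A.2) The matrices $\bU$ and $\bGam$ are nonrandom, and
$\bSig_p=\bU\bGam\bGam^\top\bU^\top\succ0$.

(A.3) $\E|\xi|^{2+\delta}<\infty$ for some $\delta\in(0,2]$.}

\medskip
Put $\bB=\bSig_p^{-1/2}\bU\bGam$, so that $\bB\bB^\top=I_p$. The whitened sample
covariance matrices, with and without centering by the sample mean, are
\[
\tilde{\mathbb S}_n=\bSig_p^{-1/2}\mathbb S_n\bSig_p^{-1/2},\qquad
\tilde\bS_n=\frac1n\bB\bX\bX^\top\bB^\top .
\]
We write $(S,d)$ for either $(\tilde{\mathbb S}_n,\,n-p)$ or
$(\tilde\bS_n,\,n-p+1)$. For normal data $S$ has the law of $S^G=G^\top G/n$,
where $G$ is a $(p+d-1)\times p$ standard Gaussian matrix. Suprema over
$\bU,\bGam$ run over all $q,m$ and all matrices satisfying (A.2).

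\begin{theorem}\label{thH}
Assume (A.1)--(A.3). There is $c>0$, depending only on the law of $\xi$, such
that for every fixed $d=n-p\ge1$, as $n\to\infty$,
\[
\sup_{\bU,\bGam}\ \sup_{t:\ \P(F_{p,d}\ge t)\ge e^{-cn}}
\left|\frac{\P\big(dT^2/(np)\ge t\big)}{\P(F_{p,d}\ge t)}-1\right|\to0 .
\]
\end{theorem}

\begin{theorem}\label{thE}
Assume (A.1) and (A.2). There is $c>0$, depending only on the law of $\xi$, such
that for both choices of $(S,d)$ and every fixed $d\ge1$, as $n\to\infty$,
\[
\sup_{\bU,\bGam}\ \sup_{t:\ \P(\lmin(S^G)\le t)\ge e^{-cn}}
\left|\frac{\P(\lmin(S)\le t)}{\P(\lmin(S^G)\le t)}-1\right|\to0 .
\]
\end{theorem}

\begin{theorem}\label{thRV}
Assume (A.1) and (A.2). There are $C,c>0$, depending only on the law of $\xi$,
such that for both choices of $(S,d)$, all $n,p$ with $d\ge1$, and all $\eps>0$,
\begin{equation}\label{main1}
\P\big(\lmin(S)\le\eps^2d^2/n^2\big)\le(C\eps)^d+Ce^{-cn}.
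\end{equation}
If (A.3) also holds and $d=n-p\ge1$, then
\begin{equation}\label{main2}
\P\big(T^2\ge n^2/(\eps^2d)\big)\le(C\eps)^d+Ce^{-cn}.
\end{equation}
\end{theorem}

\begin{rmk}
The exponential range is optimal up to the value of $c$. For random signs and
$\bB=I_p$, the first row of $\bX$ is constant with probability $2^{1-n}$, and then
$\mathbb S_n$ is singular. By uniformity, $\bU$ may be random if it is independent
of the data. Theorem \ref{thH} also shows that, for fixed $n-p$, a Bonferroni
combination of $F$ tests over $e^{cn/2}$ prescribed reductions has asymptotic
size at most its nominal level.
\end{rmk}

\begin{rmk}
To our knowledge the theorems are new even for $\bB=I_p$. For fixed $n-p$, Theorem
\ref{thH} replaces the symmetry in \cite{LPZ} by (A.3), and absolute error by
relative error. Theorem \ref{thE} extends the conclusion of \cite{SSS}, without
its rate, from subgaussian entries to finite variance. Together with Edelman's
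bound it gives $\P(\smin(\bB\bX)\le\eps/\sqrt n)\le(1+o(1))\eps+Ce^{-cn}$ for
$p=n$ and every $\bB$. For identically distributed entries, \eqref{main1} removes
the logarithm in \cite{Liv} and the extra moment in \cite{DF}.
\end{rmk}

\begin{rmk}
Some restriction on $d$ is needed in Theorem \ref{thH}, because for
$p/n\to\gamma\in(0,1)$ the $F$ approximation can fail under (A.3)
\cite[Example 2.5]{LPZ}. We do not determine how fast $d$ may grow, nor whether
(A.3) can be dropped.
\end{rmk}

\section{Outline of the proofs}

Throughout, $n$ is large, $N\le n$, and $C,c$ depend only on the law of $\xi$
unless a further dependence is displayed. All estimates are uniform in $\bB$. We
write $|\cdot|$ for the Euclidean norm, $P_V$ for the orthogonal projection onto
$V$, and $\|y\|_{(t)}=\max_{|I|\le t}|y_I|$.

Let $Z=\bB\bX=(z_1,\dots,z_n)$. We treat two $N\times n$ matrices
$W=(w_1,\dots,w_n)$ together:
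\[
\text{(I)}\quad w_j=z_j,\ N=p;\qquad\qquad
\text{(II)}\quad w_j=(z_j^\top,1)^\top,\ N=p+1 .
\]
In both models $d=n-N+1$, and a generic column $w$ has $\E ww^\top=I_N$. Put
$\bB_*=\bB$ in (I) and $\bB_*=\operatorname{diag}(\bB,1)$ in (II). The map
$v\mapsto v^*=\bB_*^\top v$ is an isometry on $\R^N$. In (I),
$n\lmin(\tilde\bS_n)=\smin(W)^2$. In (II), let $e$ be the last coordinate vector
and $\tau=|P_{\ker Z}\one|$. Then
\begin{equation}\label{ident}
n\lmin(\tilde{\mathbb S}_n)=\min_{|u|=1,\ t\in\R}|Z^\top u+t\one|^2\ge\smin(W)^2,
\qquad 1+\frac{T^2}n=\frac n{\tau^2}.
\end{equation}
The second identity holds when $W$ has rank $N$, by the Sherman--Morrison formula.

The first lemma says that approximate null vectors are spread out. Let $A$
consist of some columns of $W$, and let $Z_A$ be its first $p$ rows. Write
$A\in\cD(\eta,\gamma)$ if, for all unit vectors $v$ and $y$,
\begin{align}
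|A^\top v|\le\gamma\sqrt n&\ \Longrightarrow\ \|v^*\|_{(\gamma n)}\le\eta,\label{left}\\
|Z_Ay|\le\gamma\sqrt n&\ \Longrightarrow\ \|y\|_{(\gamma n)}\le\eta.\label{right}
\end{align}

\begin{lemma}\label{deloc}
For each $\eta\in(0,1)$ there are $\gamma=\gamma(\eta)\in(0,1/4)$ and $c_\eta>0$
with the following property. If $N$ and the number of columns of $A$ are at least
$(1-\gamma)n$, then $\P(A\notin\cD(\eta,\gamma))\le e^{-c_\eta n}$ for
$n\ge n_0(\eta)$.
\end{lemma}

Put $\gamma_1=\gamma(1/2)$. The second lemma excludes arithmetic structure. Let
$\varphi(t)=\E e^{it\xi}$, $h_1=1-|\varphi|^2$ and $h(u)=\sum_{i\le m}h_1(u_i^*)$.
If $\tilde\xi$ is the difference of two independent copies of $\xi$, then
$h_1(t)=\frac12\E|1-e^{it\tilde\xi}|^2$. Hence $\sqrt{h_1}$ and $\sqrt h$ are even
and subadditive, and for some $t_0>0$,
\begin{equation}\label{hfacts}
h(u)\le|u|^2,\qquad |\E e^{i\langle w,u\rangle}|\le e^{-h(u)/2},\qquad
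h_1(t)\ge t^2/2\quad(|t|\le t_0).
\end{equation}
Given $\alpha\in(0,1)$, put $c_0=\alpha^2/32$. Call an $r$-dimensional subspace
$V\subset\R^N$ \emph{unstructured} if
\begin{equation}\label{unstr}
h(u)\ge\min(|u|^2/4,\ \alpha^2n)\quad\text{for all $u\in V$ with }
|u|\le\sqrt n\,e^{c_0n/r}.
\end{equation}
This is a version of the least common denominator conditions of
\cite{RV08,RV09,LTV}.

\begin{lemma}\label{arith}
There is $\alpha$, depending only on the law of $\xi$, for which the following
hold.

(i) Let $r\ge1$ and $N-r\ge(1-\gamma_1)n$. With probability at least $1-Ce^{-cn}$,
the vectors $w_1,\dots,w_N$ are linearly independent and
$\{w_1,\dots,w_{N-r}\}^\perp$ is unstructured.

(ii) If $V$ is a nonrandom unstructured subspace of dimension $r$, $u\in V$ and
$0<|u|\le2e^{c_0n/r}$, then
$\E\big[(1+|P_Vw|^2/r)\,e^{-\langle w,u\rangle^2/2}\big]\le C/|u|$.
\end{lemma}

\subsection{Reduction to a small matrix}

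Following Tao and Vu \cite{TV}, we sample a few columns and project away the
others. Let $2d\le k\le n/2$, and let $J$ be a uniform $k$-subset of
$\{1,\dots,n\}$, independent of $W$. Put
\[
A=W_{J^c},\qquad V=\ker A^\top,\qquad r=k-d+1 .
\]
The matrices $A$ and $W_J$ are independent and have i.i.d.\ columns. If $A$ has
full column rank, then $\dim V=r$, and we let $Y$ be the $k\times r$ matrix of
$W_J^\top|_V$ in an orthonormal basis determined by $A$. Events involving $Y$
include this rank condition, and we set $\kappa=0$ below when it fails. There are
two cases.
\begin{description}
\item[Case E] (either model): $\cT=\sqrt n\,\smin(W)$, $\sigma(Y)=\smin(Y)$ and
$\kappa=k^{-1/2}$.
\item[Case H] (model (II), under (A.3)): $\cT=\tau$ and
$\kappa=\sqrt{n/k}\,|P_Ve|$. The first basis vector $a$ of $V$ satisfies
$P_Ve=|P_Ve|a$, and $\sigma(Y)$ is the distance from the first column of $Y$ to
the span of the others.
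\end{description}
In both cases $\sigma(Y)\ge\smin(Y)$. We shall compare $\cT$ with
$\sigma(Y)/\kappa$. The next lemma uses only the randomness of $J$, so it can be
applied on events of arbitrarily small probability.

\begin{lemma}\label{sample}
Fix $W\in\cD(\eta,\gamma)$ of rank $N$, with $\smin(W)\le\gamma\sqrt n$ in Case E.
For $0<t<1-\eta^2$,
\[
\P_J\Big(\sigma(Y)\le\frac{\kappa\cT}{\sqrt{1-\eta^2-t}}\Big)
\ge1-\frac Ct\sqrt{\frac d{\gamma k}} .
\]
\end{lemma}

\begin{lemma}\label{kappa}
In Case H, $\E\kappa^{2d}\le C^d$. Moreover, for fixed $d$,
\[
\lim_{k\to\infty}\limsup_{n\to\infty}\sup_{\bB}\E|\kappa^d-1|=0 .
\]
\end{lemma}

Assumption (A.3) is used only in Lemma \ref{kappa}. Fix an integer $K\ge4$ so
large that, for $k=Kd$ and $W$ as in Lemma \ref{sample} with $\eta=t=1/2$ and
$\gamma=\gamma_1$,
\begin{equation}\label{half}
\P_J(\sigma(Y)\le2\kappa\cT)\ge1/2 .
\end{equation}

\subsection{The bound at every aspect ratio}

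\begin{proof}[Proof of Theorem \ref{thRV}]
Suppose first that $d\le\gamma_0n$, where $\gamma_0\le\gamma_1/K$ is a small
constant, and take $k=Kd$. Fix $A$ such that $V$ is unstructured of dimension $r$.
We claim that
\begin{equation}\label{Ybound}
\P(\smin(Y)\le t\sqrt k\mid A)\le(Ct)^d+e^{-cn},\qquad t>0 .
\end{equation}
Let $e^{-c_0n/r}\le t\le1/2$. On the event in \eqref{Ybound} there is $v$ with
$|v|=1/t$ and $|Yv|^2\le k$. Lemma \ref{smooth} with $b=(2k)^{-1/2}$ and
Hadamard's inequality give
\[
1\le e^{k/2}(2k)^{r/2}\int_{u\in V,\ ||u|-1/t|\le1}\
\prod_{j\in J}\Big(1+\frac{|P_Vw_j|^2}r\Big)e^{-\langle w_j,u\rangle^2/2}\,du .
\]
By Lemma \ref{arith}(ii) the integrand has mean at most $(Ct)^k$. The shell has
volume at most $(C/r)^{r/2}t^{1-r}$. So the probability is at most
$C^kt^{k-r+1}=(C^Kt)^d$. For smaller $t$, monotonicity gives the bound
$C^{Kd}e^{-c_0n/K}$, which is at most $e^{-cn}$ if $\gamma_0$ is small. For
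$t>1/2$ the claim is trivial.

We may assume $\eps\le1$. The event in \eqref{main1} implies $\cT\le\eps d$ in Case
E, and then $2\kappa\cT\le\eps\sqrt k$. By \eqref{half} and Lemmas \ref{deloc} and
\ref{arith}, its probability is at most
$2\P(\smin(Y)\le\eps\sqrt k)+Ce^{-cn}$. Now \eqref{Ybound} gives \eqref{main1}.
When $W$ has rank $N$, the event in \eqref{main2} implies $\tau\le\eps\sqrt d$, and
then $2\kappa\cT\le\kappa\eps\sqrt k$ in Case H. The same argument bounds its
probability by $2(C\eps)^d\E\kappa^d+Ce^{-cn}$, and Lemma \ref{kappa} applies.

If $d>\gamma_0n$, replace $\bB$ by $\operatorname{diag}(\bB,I)$ and add independent
rows to $\bX$ until $d$ has become $d'=\lfloor\gamma_0n\rfloor$. This does not
increase $\smin(W)$ or $\tau$, and $d/d'\le C$. For $\eps$ below a small constant,
the first part bounds both probabilities by $(C\eps)^{d'}+Ce^{-cn}\le Ce^{-cn}$.
For larger $\eps$ the bounds are trivial after increasing $C$.
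\end{proof}

\subsection{Comparison with a Gaussian matrix}

From now on $d$ and $k$ are fixed while $n\to\infty$. Choose $c_*\in(0,c_0/3]$,
independent of $d$ and $k$, so that the exceptional probabilities in Lemma
\ref{deloc} with $\eta=1/2$ and in Lemma \ref{arith}(i) are at most $e^{-6c_*n}$.

Call $A$ \emph{admissible} if, after $r-1$ independent copies of $w$ are appended
to it, the orthogonal complement of all the columns is an unstructured line with
probability at least $1-e^{-3c_*n}$. By Markov's inequality, $A$ is admissible
with probability at least $1-e^{-3c_*n}$. By Lemma \ref{deloc} there is a sequence
$\eta_n\to0$ such that, with probability $1-o(1)$,
\begin{equation}\label{reg}
\|u^*\|_\infty\le\eta_n|u|+n^{-1/4}|A^\top u|\qquad\text{for all }u\in\R^N .
\end{equation}
Call $A$ \emph{regular} if it is admissible and satisfies \eqref{reg}.

Let $G_k$ be a $k\times r$ standard Gaussian matrix. In Case E, let
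$\cF(Y)\subset\R^k$ be spanned by eigenvectors of $YY^\top$ for its $d$ smallest
eigenvalues. In Case H, let it be the orthogonal complement of columns $2,\dots,r$
of $Y$. In both cases
\begin{equation}\label{FY}
|Y^\top f|\le\sigma(Y)|f|,\qquad f\in\cF(Y).
\end{equation}

\begin{lemma}\label{local}
(i) If $A$ is admissible, then $\P(\sigma(Y)\le t\mid A)\le C_k(t^d+e^{-3c_*n})$
for all $t\ge0$.

(ii) Uniformly over regular $A$ and $t\ge e^{-2c_*n/d}$,
\[
\P(\sigma(Y)\le t\mid A)=(1+o(1))\,\P(\sigma(G_k)\le t).
\]

(iii) Fix $\eta,\vartheta>0$. Let $\Lambda\succeq0$ be determined by $A$ and vanish
on $V$, with $\tr\Lambda\le1$, $\tr\Lambda^2\le\vartheta$ and
$\tr(A^\top\Lambda A)\le2k$. Uniformly over such $\Lambda$, regular $A$ and bounded
$t\ge e^{-2c_*n/d}$,
\[
\P\Big(\min_{f\in\cF(Y),\,|f|=1}|\Lambda^{1/2}W_Jf|^2\le\tr\Lambda-\eta
\ \Big|\ \sigma(Y)\le t,\ A\Big)\le\frac{2d^2\vartheta}{\eta^2}+o(1).
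\]
\end{lemma}

Put $\kappa_0=k^{-1/2}$ in Case E, $\kappa_0=1$ in Case H, and
$H_k(\eps)=\P(\sigma(G_k)\le\kappa_0\eps)$. The density of $\sigma(G_k)$ at $t$ is
$t^{d-1}$ times a bounded nonincreasing function. In Case H this holds because
$\sigma(G_k)^2\sim\chi^2_d$. In Case E it follows from the joint density of the
singular values, which is proportional to
$\prod_is_i^{d-1}e^{-s_i^2/2}\prod_{i<j}|s_i^2-s_j^2|$. Hence
\begin{equation}\label{Hreg}
H_k(t\eps)\le t^dH_k(\eps)\quad(t\ge1),\qquad
H_k(\eps)\asymp_{k,L}\eps^d\quad(0<\eps\le L).
\end{equation}
The laws $H_k$ are tight in $k$. In Case E this holds because
$k\smin(G_k)^2$ converges in law for fixed $d$ \cite{RR}.

Fix $\eta\in(0,1/10)$, and then $L\ge1$ with $H_k(L)\ge1-\eta$ for all $k$. In the
next two subsections we show that, for every sufficiently large $k$ and all
$n\ge n_0(k,d,\eta)$,
\begin{equation}\label{goal}
\Big|\frac{\P(\cT\le\eps)}{H_k(\eps)}-1\Big|\le C_d\eta,
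\qquad e^{-c_*n/d}\le\eps\le L .
\end{equation}

\subsection{The upper bound}

Let $\gamma=\gamma(\eta)$. The exceptional probability in Lemma \ref{deloc} may
exceed $\eps^d$, so we first prove
\begin{equation}\label{bad}
\P\big(\cT\le\eps,\ W\notin\cD(2\eta,\gamma/2)\big)=o(\eps^d).
\end{equation}
Since $\P(|z_j|>n^{3/5})\le n^{-1/5}$, the probability that more than
$n/\sqrt{\log n}$ indices have $|z_j|>n^{3/5}$ is at most
$2^nn^{-n/(5\sqrt{\log n})}\le e^{-n}$. We discard this event, and the events that
$W$ has rank below $N$ or lies outside $\cD(1/2,\gamma_1)$. The cost is
$O(e^{-3c_*n})$.

For this step take $k=Kd$. If $W$ violates \eqref{left} with parameters
$(2\eta,\gamma/2)$, then $A\notin\cD(\eta,\gamma)$ for every $J$. Suppose instead
that a unit vector $y$ violates \eqref{right} with these parameters. With
probability $1-o(1)$ over $J$, all $j\in J$ have $|y_j|\le n^{-2/5}$ and
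$|z_j|\le n^{3/5}$. Then $|y_J|=o(1)$ and $|Z_Jy_J|=o(\sqrt n)$, so
$y_{J^c}/|y_{J^c}|$ shows that $A\notin\cD(\eta,\gamma)$. By \eqref{half} and Lemma
\ref{local}(i), the left side of \eqref{bad} is therefore at most
\begin{align*}
&4\P\big(\sigma(Y)\le2\kappa\eps,\ A\notin\cD(\eta,\gamma)\big)+O(e^{-3c_*n})\\
&\qquad\le C_d\,\eps^d\,\E\big[\kappa^d;\ A\notin\cD(\eta,\gamma)\big]+C_de^{-3c_*n}.
\end{align*}
Lemmas \ref{deloc} and \ref{kappa} and the Cauchy--Schwarz inequality give
\eqref{bad}.

Now let $k$ be large. Lemma \ref{sample}, with parameters $(2\eta,\gamma/2)$ and
$t=\eta$, together with \eqref{bad} yields
\[
(1-\eta)\P(\cT\le\eps)\le\P\big(\sigma(Y)\le(1+\eta)\kappa\eps\big)+o(\eps^d).
\]
By Lemmas \ref{kappa} and \ref{local}(i), matrices $A$ that are not regular
contribute $o(\eps^d)$ to the right side. For regular $A$, enlarge $\kappa$ to
$\max(\kappa,\kappa_0)$ and use Lemma \ref{local}(ii) and \eqref{Hreg}. Their
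contribution is at most
\[
(1+o(1))(1+\eta)^d\,\E\max(\kappa/\kappa_0,1)^d\,H_k(\eps).
\]
Lemma \ref{kappa} now gives the upper bound in \eqref{goal}.

\subsection{The lower bound}

Let $A_0=A$ in Case E. In Case H, let $A_0$ be $A$ with its last row replaced by
zero. By Lemma \ref{arith}(i), $A_0$ has full column rank with probability
$1-o(1)$. Put $M=A_0(A_0^\top A_0)^{-1}$, so that $A^\top M=I$, and let
$\nu=\min\{|M^\top W_Jf|:f\in\cF(Y),\ |f|=1\}$. Whenever $\kappa\nu>0$,
\begin{equation}\label{reverse}
\cT\le\sqrt{\frac nk}\,\frac{\sigma(Y)}{\kappa\nu}.
\end{equation}

In Case E, consider the vectors $y$ with $y_J=f\in\cF(Y)$ and
$y_{J^c}=-M^\top W_Jf$. They form a $d$-dimensional space on which
$Wy=P_VW_Jf$. By \eqref{FY}, $|Wy|\le\sigma(Y)|f|\le\sigma(Y)|y|/\nu$, and the
min--max principle gives \eqref{reverse}.

In Case H, take a unit vector $y\in\ker Z$ with $\langle\one,y\rangle=\tau$, so
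that $Wy=\tau e$. Put $f=y_J$. Then $y_{J^c}=-M^\top W_Jf$ and
$P_VW_Jf=\tau|P_Ve|a$. The second relation shows that $f\in\cF(Y)$ and
$\tau|P_Ve|\le\sigma(Y)|f|$. The first then gives $|f|\le1/\nu$, and
\eqref{reverse} follows.

To bound $\nu$ from below, let $m_l$ be the columns of $M$, and put
\[
\Lambda_0=\frac1n\sum_l\frac{m_lm_l^\top}{|m_l|^2}\,
I\big(|m_l|^{-2}\le(1+\eta)k\big),\qquad
\Lambda=P_{V^\perp}\Lambda_0P_{V^\perp}.
\]
Then $\tr\Lambda\le1$, $\tr(A^\top\Lambda A)\le2k$,
$\tr\Lambda^2\le\tr\Lambda_0^2$ and $\Lambda_0\preceq(1+\eta)(k/n)MM^\top$. The
matrix $\Lambda_0$ vanishes on $V$ in Case E and on $V\cap e^\perp$ in Case H. Thus
$\tr\Lambda\ge\tr\Lambda_0-\|\Lambda_0\|$.

Let $a_l$ be the columns of $A_0$. The number $|m_l|^{-1}$ is the distance from
$a_l$ to the span of the other columns, which has codimension $k+O(d)$. By Lemma
\ref{moments}(ii), $\E\tr\Lambda_0\to1$ as first $n$ and then $k$ tend to infinity.
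If $P$ projects onto $\{a_l:l\ge3\}^\perp$, block inversion gives
\[
\frac{\langle m_1,m_2\rangle^2}{|m_1|^2|m_2|^2}
=\frac{\langle Pa_1,Pa_2\rangle^2}{|Pa_1|^2|Pa_2|^2}.
\]
On the right, the numerator has conditional mean $O(k)$, and the denominator is
asymptotic to $k^2$ in probability. The ratio is at most one, so
$\E\tr\Lambda_0^2\to0$ in the same iterated limit.

Choose $\vartheta$ with $2d^2\vartheta\le\eta^3$ and $2L\vartheta^{1/4}\le\eta$. For
large $k$ and $n$, with probability at least $1-\eta$, the matrix $A$ is regular
and
\[
|\kappa/\kappa_0-1|\le\eta,\qquad\tr\Lambda_0\ge1-\eta,\qquad
\tr\Lambda_0^2\le\vartheta .
\]
Fix such an $A$ and put $t=(1-4\eta)\kappa\eps\le2L$. By Lemma \ref{local}(ii) and
\eqref{Hreg}, $\P(\sigma(Y)\le t\mid A)\ge(1-C_d\eta)H_k(\eps)$. Given this event,
Lemma \ref{local}(iii) and \eqref{FY} show that, with probability at least
$1-2\eta$, every unit $f\in\cF(Y)$ satisfies
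\[
|\Lambda_0^{1/2}W_Jf|\ge|\Lambda^{1/2}W_Jf|-\|\Lambda_0\|^{1/2}t
\ge\sqrt{1-3\eta}-\eta .
\]
Then $\nu\ge(1-4\eta)\sqrt{n/k}$, and \eqref{reverse} gives $\cT\le\eps$. This
proves \eqref{goal}.

\begin{proof}[Proof of Theorems \ref{thH} and \ref{thE}]
In model (I), $n\lmin(\tilde\bS_n)^{1/2}=\cT$. In model (II) and Case E,
\eqref{ident} gives $n\lmin(\tilde{\mathbb S}_n)^{1/2}\ge\cT$. If moreover
$\cT\le L$ and $W\in\cD(2\eta,\gamma/2)$, a unit vector minimizing $|W^\top v|$ has
$|\langle v,e\rangle|\le2\eta$. Hence
$n\lmin(\tilde{\mathbb S}_n)^{1/2}\le(1-4\eta^2)^{-1/2}\cT$. By \eqref{Hreg} and
\eqref{bad}, the estimate \eqref{goal} therefore holds for $n\lmin(S)^{1/2}$, with
both choices of $S$, and for $\tau$, in the range $e^{-c_*n/(2d)}\le\eps\le L$.

After decreasing $c_*$, the same estimate holds for normal data, with the same $k$
and $H_k$. The ratio of the two probabilities is thus $1+O_d(\eta)$ in this range.
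For $\eps>L$ both probabilities are at least $1-C_d\eta$. Below the range, the
normal-theory probability is less than $e^{-c_*n/4}$ by \eqref{Hreg}. Since $\eta$
is arbitrary, Theorem \ref{thE} holds with $c=c_*/4$. Finally, by \eqref{ident},
$T^2$ is a fixed decreasing function of $\tau$ outside an event of probability at
most $e^{-6c_*n}$. This gives Theorem \ref{thH}.
\end{proof}

\appendix
\section{Appendices}

Appendix A.1 collects three tools. Lemmas \ref{deloc} and \ref{arith} are proved in
A.2 and A.3, Lemmas \ref{sample} and \ref{kappa} in A.4, and Lemma \ref{local} in
A.5. The columns of $\bB$ are denoted by $b_1,\dots,b_m$, and zero vectors are
omitted from products.

\subsection{Some lemmas}

\begin{alemma}[Geometric Brascamp--Lieb inequality, Ball \cite{Ball}]\label{BL}
Let $u_i$ be unit vectors in a Euclidean space and let $c_i>0$ satisfy
$\sum_ic_iu_iu_i^\top=I$. For integrable $f_i\ge0$,
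\[
\int\prod_if_i(\langle x,u_i\rangle)^{c_i}\,dx\le\prod_i\Big(\int_\R f_i\Big)^{c_i}.
\]
Since $\sum_ic_i\langle x,u_i\rangle^2=|x|^2$, the same holds with standard Gaussian
measures on both sides.
\end{alemma}

The idea of combining this inequality with characteristic functions, as in part
(iii) below, is taken from \cite{RV15}.

\begin{alemma}\label{moments}
Let $v\in\R^N$ and $y\in\R^n$ be nonrandom unit vectors, and let $P$ be a nonrandom
orthogonal projection of rank $\rho\ge1$.

(i) $\P(|\langle w,v\rangle|\ge1/2)\ge c$. Under (A.3),
$\E|\langle w,v\rangle|^{2+\delta}\le C$.

(ii) $\E\big||Pw|^2/\rho-1\big|\to0$ uniformly as $\rho\to\infty$. Under (A.3) it
is at most $C\rho^{-c}$.

(iii) For nonrandom $0\preceq H\preceq I_p$, we have
$\E\exp(-|H^{1/2}Zy|^2/2)\le e^{-c'\tr H}$, where $c'>0$ depends only on the law of
$\xi$. Moreover, $\P(|Pw|^2\le c\rho)\le Ce^{-c\rho}$.
\end{alemma}

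\begin{proof}
Write $\xi=\xi'+\xi''$, where $\xi'$ is $\xi I(|\xi|\le R)$ minus its mean and
$R\ge1$. Put $\varsigma_R^2=\E(\xi'')^2$, which tends to zero as $R\to\infty$. Then
$\langle w,v\rangle$ is the sum of a variable with $L^4$ norm at most $CR$ and one
with $L^2$ norm at most $\varsigma_R$. So the variables $\langle w,v\rangle^2$, which
have mean one, are uniformly integrable. This gives the first claim in (i). The
second is Rosenthal's inequality.

Let $w'$ be $\bB$ applied to the truncated variables, padded by a zero in model
(II). The variance formula for quadratic forms gives
$\operatorname{Var}|Pw'|^2\le CR^2\rho$. Also
$|\E|Pw'|^2-\rho|\le C\rho\varsigma_R+1$ and
$\E|P(w-w')|^2\le\rho\varsigma_R^2+1$. Thus the quantity in (ii) is at most
$C(R\rho^{-1/2}+\varsigma_R)$. Take $R=\rho^{1/4}$, and note that
$\varsigma_R\le CR^{-\delta/2}$ under (A.3).

For (iii), first let $H$ be a projection and let $g$ be standard Gaussian in its
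range. Put $c_i=|Hb_i|^2\le1$, $g_i=\langle g,b_i\rangle/\sqrt{c_i}$ and
$f(t)=\exp(-t^2I(|t|\le t_0)/4)$. By \eqref{hfacts} and Lemma \ref{BL},
\[
\E e^{-|HZy|^2/2}\le\E\prod_{i,j}|\varphi(y_j\sqrt{c_i}\,g_i)|
\le\E\prod_if(g_i)^{c_i}\le e^{-c'\tr H}.
\]
A general $H$ is a convex combination of projections, and H\"older's inequality
applies. The last claim follows from Markov's inequality. In model (II) one first
intersects the range of $P$ with $e^\perp$.
\end{proof}

The next inequality replaces net arguments. It is related to the Gaussian
smoothing of Oliveira \cite{Oli}, and its determinant plays the role of the
regularized norms in \cite{RT,Liv}.

\begin{alemma}\label{smooth}
For a matrix $Q$ with $r$ columns, $v\in\R^r$ and $b>0$,
\[
e^{-|Qv|^2/2}\le b^{-r}\det(I+b^2Q^\top Q)^{1/2}
\int_{|u-v|\le b\sqrt{2r}}e^{-|Qu|^2/2}\,du .
\]
\end{alemma}

\begin{proof}
Write $u=v+x$ and average over $\pm x$. The integral is at least $e^{-|Qv|^2/2}$
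times the integral of $\exp(-|Qx|^2/2-|x|^2/(2b^2))$ over $|x|\le b\sqrt{2r}$. This
Gaussian function has total mass $(2\pi b^2)^{r/2}\det(I+b^2Q^\top Q)^{-1/2}$ and
covariance at most $b^2I$. By Markov's inequality the ball carries at least half of
the mass, and $(2\pi)^{r/2}\ge2$.
\end{proof}

If $A$ consists of some columns of $W$, Hadamard's inequality gives
$\E\det(I+A^\top A/n)\le2^n$. Therefore
\begin{equation}\label{det}
\P\big(\det(I+A^\top A/n)>4^n\big)\le2^{-n}.
\end{equation}

\subsection{Proof of Lemma \ref{deloc}}

\textbf{First step: one direction.} Fix a unit vector $a\in\R^N$. We show that there
is $c_\eta'>0$ such that, for all sufficiently small $\gamma$,
\begin{equation}\label{onedir}
\P\big(\exists v:\ |v|=1,\ |A^\top v|\le\gamma\sqrt n,\
|\langle v,a\rangle|\ge\eta/2\big)\le e^{-c_\eta'n}.
\end{equation}
Let $\beta\in(0,1/4)$ be small, let $\gamma\le\beta$, and put
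$\ell=N-\lceil\beta n\rceil$. Let $A_j$ be the first $j$ columns of $A$, denoted
$w_1,\dots,w_j$, and put $H_j=(I+\lambda A_jA_j^\top/n)^{-1}$.

By Lemma \ref{moments}(iii), outside an event of probability $Cne^{-c\beta n}$, each
$w_j$ with $j\le\ell$ has squared distance at least $c(N-j+1)$ from the span of its
predecessors. Then $\det(A_\ell^\top A_\ell/n)\ge(c/e)^n$. Discarding also the event
in \eqref{det}, the eigenvalues $x_i$ of $A_\ell^\top A_\ell/n$ satisfy
$\prod_i(1+1/x_i)\le C^n$. So at most $Cn/\log\lambda$ of them are below
$\lambda^{-1/2}$. For large $\lambda=\lambda(\beta)\ge1/\beta$, this gives
$\tr H_\ell\le N-\ell+\beta n$. Removing a column increases the trace by at most
one, so
\[
n/\lambda+\tr H_j\le3(N-j),\qquad 0\le j\le\ell .
\]

The numbers $g_j=a^\top H_ja$ start at $g_0=1$ and satisfy
\[
g_j-g_{j+1}=\frac{\langle H_ja,w_{j+1}\rangle^2}{n/\lambda+w_{j+1}^\top H_jw_{j+1}} .
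\]
If $v$ as in \eqref{onedir} exists and $\gamma^2\lambda\le1$, then
$\eta^2/4\le g_\ell\,v^\top H_\ell^{-1}v\le2g_\ell$. Hence
$|H_ja|\ge g_j\ge\eta^2/8$ for all $j\le\ell$.

Let $\chi_j$ be the indicator that $|\langle H_ja,w_{j+1}\rangle|\ge|H_ja|/2$ and
$w_{j+1}^\top H_jw_{j+1}\le C\tr H_j$. For large $C$, its conditional mean given
$A_j$ is at least $c$, by Lemma \ref{moments}(i) and Markov's inequality. Azuma's
inequality gives
\[
\sum_{j<\ell}\frac{\chi_j}{N-j}\ge c\log\frac1{4\beta}-1
\]
with probability at least $1-e^{-\beta n/2}$. But if $v$ exists, then
\[
1\ge\sum_{j<\ell}(g_j-g_{j+1})\ge c\eta^4\sum_{j<\ell}\frac{\chi_j}{N-j}.
\]
For small $\beta=\beta(\eta)$ these two bounds are incompatible, which proves
\eqref{onedir}.

\medskip
\textbf{Second step: proof of \eqref{left}.} Let $\mathcal K$ be the set of vectors
$\bB_*x$ with $|x|\le1$ and at most $\gamma n$ nonzero coordinates in $x$. It lies
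in the unit ball, and
$\|v^*\|_{(\gamma n)}=\sup_{a\in\mathcal K}\langle v,a\rangle$. For a standard
Gaussian $g\in\R^N$, the variances of the $g_i^*$ are at most one and sum to $N$.
Splitting at $(g_i^*)^2=\gamma^{-1/2}$ gives
\[
\E\|g^*\|_{(\gamma n)}^2\le\sqrt\gamma\,n+\sqrt\gamma\sum_i\E(g_i^*)^4
\le4\sqrt\gamma\,n .
\]
By Sudakov's inequality \cite{LT}, $\mathcal K$ contains an $(\eta/2)$-net of size
at most $\exp(C\sqrt\gamma\,n/\eta^2)$, whatever $m$ is. If \eqref{left} fails, the
event in \eqref{onedir} occurs for the direction of some net point. For small
$\gamma$, a union bound shows that this is exponentially unlikely.

\medskip
\textbf{Third step: proof of \eqref{right}.} Padding $y$ by zeros, we may take
$Z_A=Z$. Let $\lambda\ge4$ be a new parameter and $H=(I+\lambda ZZ^\top/n)^{-1}$. Let
$H^{(I)}\succeq H$ be the same matrix with the columns in $I$ removed. The
Sherman--Morrison formula and Jensen's inequality give
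\[
\E\tr H=p-n+\sum_j\E\frac1{1+\lambda z_j^\top H^{(j)}z_j/n}
\ge p-n+\frac n{1+\lambda(\E\tr H+1)/n}.
\]
For small $\gamma$ we have $n-p\le n/(2\sqrt\lambda)$, and this inequality forces
$\E\tr H\ge n/(2\sqrt\lambda)-1$. Changing one column changes $\tr H$ by at most
one. By the bounded differences inequality, $\tr H\ge T_0:=n/(4\sqrt\lambda)$ with
probability at least $1-e^{-cn/\lambda}$.

Fix $I$ of size $s=\lfloor\gamma n\rfloor$, and condition on $Z_{I^c}$ with
$\tr H^{(I)}\ge T_0$. Put $Q=(H^{(I)})^{1/2}Z_I$ and apply Lemma \ref{smooth} with
$|v|=2$ and $b=(2s)^{-1/2}$. The domain of integration lies in $\{1\le|u|\le3\}$.
There $\E e^{-|Qu|^2}\le e^{-c'T_0}$ by Lemma \ref{moments}(iii). Also
$\E\det(I+b^2Q^\top Q)\le(1+n/s)^s$. The Cauchy--Schwarz inequality gives
\[
\P(\smin(Q)\le t\mid Z_{I^c})\le e^{2t^2}(Cn/s)^{s/2}e^{-c'T_0/2}.
\]
Take $t^2=c'T_0/8$. If $\gamma$ is small in terms of $\lambda$, the sum of these
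bounds over all $I$ is exponentially small. Outside the exceptional events, every
unit $y$ with $|Zy|\le\gamma\sqrt n$ satisfies, for every $I$,
\[
t|y_I|\le|Qy_I|\le|Zy|+\|(H^{(I)})^{1/2}Z_{I^c}\|\le(\gamma+\lambda^{-1/2})\sqrt n .
\]
Thus $|y_I|\le C\lambda^{-1/4}\le\eta$, if we choose first $\lambda$ large and then
$\gamma$ small. \qed

\subsection{Proof of Lemma \ref{arith}}

\textbf{Part (ii).} Since $\E\xi=0$, we have
$|\E\xi e^{it\xi}|=|\E\xi(e^{it\xi}-\varphi(t))|\le\sqrt{h_1(t)}$. For $f\in\R^m$,
expand the square and use independence and the Cauchy--Schwarz inequality:
\[
\big|\E\langle\bx_1,f\rangle^2e^{i\langle w_1,u\rangle}\big|
\le|f|^2(1+h(u))\,e^{-(h(u)-2)/2}\le C|f|^2e^{-h(u)/4}.
\]
The weight $1+|P_Vw_1|^2/r$ is at most $3+(2/r)\sum_{l\le r}\langle\bx_1,f_l\rangle^2$
for some vectors with $|f_l|\le1$. Write $e^{-x^2/2}=\E e^{i\theta x}$ with $\theta$
standard normal. By \eqref{unstr}, the expectation in (ii) is at most
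\[
C\,\E e^{-h(\theta u)/4}\le C\Big(\E e^{-\theta^2|u|^2/16}+e^{-\alpha^2n/4}
+\P(|\theta|>\sqrt n/2)\Big)\le C/|u| .
\]

\textbf{Part (i).} Let $A=(w_1,\dots,w_{N-r})$. We first prove the inequality in
\eqref{unstr} for $u\in\ker A^\top$, whatever the dimension of this kernel. By Lemma
\ref{deloc} and \eqref{det}, we may assume $A\in\cD(1/2,\gamma_1)$ and
$\det(I+AA^\top/n)\le4^n$.

For $u\in\ker A^\top$, the coordinates $u_i^*$ with $i\le m$ and
$|u_i^*|\le|u|/\sqrt{\gamma_1n}$ carry at least half of $|u|^2$. By \eqref{hfacts},
$h(u)\ge|u|^2/4$ whenever $|u|\le\delta_0\sqrt n$, where
$\delta_0=t_0\sqrt{\gamma_1}$. Take $\alpha\le\delta_0/4$. If \eqref{unstr} fails on
some ray of the kernel, let $u$ be the first point of that ray with
$|u|\ge\delta_0\sqrt n$ and $h(u)\le\alpha^2n$. For one of the $O(n)$ values
$\lambda=2^l\delta_0\le e^{c_0n/r}$, $l\ge0$,
\begin{equation}\label{level}
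\lambda\le\frac{|u|}{\sqrt n}\le2\lambda,\qquad h(u)\le\alpha^2n,\qquad
h(\theta u)\ge\min\Big(\frac{\theta^2|u|^2}4,\alpha^2n\Big)\quad(|\theta|\le1).
\end{equation}
Let $\mathcal K_\lambda$ be the closed $\alpha\sqrt{2n}$-neighborhood of the set of
all $u\in\R^N$ satisfying \eqref{level}. This set is nonrandom. Lemma \ref{smooth},
with $Q=A^\top/(\alpha\sqrt n)$ and $b=\alpha$, gives
\begin{equation}\label{markov}
1\le2^n\alpha^{-N}\int_{\mathcal K_\lambda}
\exp\Big(-\frac{|A^\top x|^2}{2\alpha^2n}\Big)dx .
\end{equation}
We bound the mean of the integrand and the volume of $\mathcal K_\lambda$, with
constants independent of $\alpha$.

Let $|x-u|\le\alpha\sqrt{2n}$ with $u$ as in \eqref{level}, and write
$\theta'=\theta/(\alpha\sqrt n)$. Subadditivity gives
$h(\theta'x)\ge h(\theta'u)/2-2\theta^2$. Using $e^{-h/2}\le e^{-h/8}$, we get
\[
\E\exp\Big(-\frac{\langle w,x\rangle^2}{2\alpha^2n}\Big)
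\le\int e^{-\theta^2/4-h(\theta'u)/16}\,d\theta
\le\frac{C\alpha}\lambda+Ce^{-\alpha^2n/16}\le\frac{C\alpha}\lambda .
\]
The last step holds for large $n$ because $\lambda\le e^{\alpha^2n/32}$.

On $\mathcal K_\lambda$ we have $|x|\le3\lambda\sqrt n$ and $h(x)\le6\alpha^2n$. Hence
\[
\vol\mathcal K_\lambda\le e^{15n}\int_{\R^N}
\exp\big(-|x|^2/\lambda^2-h(x)/\alpha^2\big)\,dx .
\]
Apply Lemma \ref{BL} in $\R^p$ with $c_i=|b_i|^2\le1$, $u_i=b_i/|b_i|$ and
\[
f_i(t)=\exp\Big(-\frac{t^2}{\lambda^2}-\frac{h_1(\sqrt{c_i}\,t)}{c_i\alpha^2}\Big).
\]
On a closed interval of length $t_0$, let $t_*$ minimize $h_1(\sqrt{c_i}\,t)$. For
every $t$ in that interval,
\[
c_i(t-t_*)^2/2\le h_1(\sqrt{c_i}\,(t-t_*))\le4h_1(\sqrt{c_i}\,t).
\]
So $\exp(-h_1(\sqrt{c_i}\,t)/(c_i\alpha^2))$ has integral at most $C\alpha$ over the
interval. Summing over intervals gives $\int f_i\le C\alpha(1+\lambda)\le
C\alpha\lambda$. Since $\sum_ic_i=p$, and the extra coordinate in model (II)
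contributes $\sqrt\pi\lambda$, we obtain
$\vol\mathcal K_\lambda\le C^n\alpha^{-1}(\alpha\lambda)^N$.

The right side of \eqref{markov} therefore has mean at most
$C^n\alpha^{N-r-1}\lambda^r\le(Ce)^n\alpha^{n/2}$. This is at most $e^{-n}$ for small
$\alpha$. Markov's inequality and a sum over $\lambda$ prove the inequality in
\eqref{unstr}.

Finally, use this with $r=1$. With probability at least $1-Ce^{-cn}$, a unit vector
$v$ orthogonal to $w_1,\dots,w_{N-1}$, chosen as a function of these columns, spans
an unstructured line. Part (ii) with $u=e^{c_0n}v$ then bounds the conditional
probability of $\langle w_N,v\rangle=0$ by $Ce^{-c_0n}$. A union bound over the $N$
columns proves linear independence. \qed

\subsection{Proofs of Lemmas \ref{sample} and \ref{kappa}}

\begin{proof}[Proof of Lemma \ref{sample}]
Let $\mathcal E\subset\R^n$ be the row space of $W$, which has codimension $d-1$. In
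Case E, let $y_0\in\mathcal E$ be a unit vector with $|Wy_0|=\smin(W)$. In Case H, let
$y_0=P_{\ker Z}\one/\tau\in\mathcal E$, so that $Wy_0=\tau e$. The space
$\mathcal N=\mathcal E^\perp\oplus\R y_0$ has dimension $d$. By \eqref{right}, its unit
vectors satisfy $\|y\|_{(\gamma n)}\le\eta$.

We use a truncation argument in the spirit of \cite{KM}. The function
$\psi(x)=\min(x^2,1/\gamma)$ is $(2/\sqrt\gamma)$-Lipschitz, and
$n^{-1}\sum_j\psi(\sqrt n\,y_j)\ge1-\eta^2$ for unit $y\in\mathcal N$. The mean of a
convex function of a sample sum does not decrease on passing to sampling with
replacement (\cite[Theorem 4]{Hoe}, whose proof applies to vector-valued sums).
Symmetrization and contraction \cite{LT} then give
\[
\E_J\sup_{y\in\mathcal N,\,|y|=1}\Big|\frac1k\sum_{j\in J}\psi(\sqrt n\,y_j)
-\frac1n\sum_{j=1}^n\psi(\sqrt n\,y_j)\Big|\le C\sqrt{\frac d{\gamma k}} .
\]
So, with the stated probability, $|y_J|\ge\omega|y|$ on $\mathcal N$, where
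$\omega^2=(1-\eta^2-t)k/n$.

On this event $A$ has full column rank, because $\ker W\subset\mathcal N$. Moreover,
\[
|P_{\mathcal E\cap\R^J}\,y_0|=\min_{x\in\mathcal E^\perp}|(y_0-x)_J|\ge\omega .
\]
Thus some unit vector $W^\top v$ is supported on $J$ and has
$\langle v,Wy_0\rangle\ge\omega$. Here $v\in V$ and $|Yv|=1$. In Case E,
$|v|\ge\omega/\smin(W)$, so $\sigma(Y)\le\smin(W)/\omega$. In Case H,
$\langle v,a\rangle|P_Ve|\tau\ge\omega$, so $\sigma(Y)\le|P_Ve|\tau/\omega$. These are
the required bounds.
\end{proof}

\begin{proof}[Proof of Lemma \ref{kappa}]
Expose the columns of $A$ one at a time. Let $P$, of rank $\rho$, project onto the
orthogonal complement of the columns seen so far, and suppose $Pe\ne0$. The next
column $w$ multiplies $|Pe|^2$ by $1-\beta$, where
\[
\beta=\zeta^2/|Pw|^2,\qquad\zeta=\langle w,Pe\rangle/|Pe| .
\]
Put $\beta=1$ if $Pw=0$, and stop once a factor vanishes. The product of the factors
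over $\rho=N,\dots,r+1$ then equals $k\kappa^2/n$.

By Lemma \ref{moments}, we have $\E\zeta^2=1$, $\E|\zeta|^{2+\delta}\le C$,
\[
\P\big(\big||Pw|^2/\rho-1\big|>\rho^{-c}\big)\le C\rho^{-c},\qquad
\P(|Pw|^2\le c\rho)\le Ce^{-c\rho}.
\]
Since $\beta\le1$, H\"older's inequality gives, conditionally on the earlier columns,
\[
\E\beta=\rho^{-1}+O(\rho^{-1-c}),\qquad\E\beta^{1+\delta/2}\le C\rho^{-1-\delta/2}.
\]
For $\ell\ge1$, we have
$1-\ell\beta\le(1-\beta)^\ell\le1-\ell\beta+(\ell\beta)^{1+\delta/2}$. Taking
$\ell=d\le r$ yields
\[
\E(k\kappa^2/n)^d\le\exp\Big(-d\sum_{\rho=r+1}^N\frac1\rho+Cd
+Cd^{1+\delta/2}r^{-\delta/2}\Big)\le(Cr/N)^d .
\]
This is the first claim. Taking $\ell=1,2$ and using both inequalities gives
$\E(k\kappa^2/n)^\ell=(r/N)^\ell(1+O(r^{-c}))$ for large $r$. Hence
$\E(\kappa^2-1)^2\to0$ in the iterated limit. The first claim makes $\kappa^d$
uniformly integrable, and the second claim follows.
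\end{proof}

\subsection{Proof of Lemma \ref{local}}

Throughout we fix $A$ and label $J$ as $\{1,\dots,k\}$.

\medskip
\textbf{First step: reduction to one direction.} We use the maximal volume principle
\cite{GT}. For a set $I$ of $r-1$ rows, let $\vol(Y_I)=\det(Y_IY_I^\top)^{1/2}$. If
this is positive, let $v_I\in V$ be the normalized cofactor vector spanning
$\ker Y_I$. Let $I(Y)$ maximize $\vol(Y_I)$, with ties broken in a fixed order. Let
$s_1\ge\dots\ge s_r$ be the singular values of $Y$. By the Cauchy--Binet formula,
$\vol(Y_{I(Y)})\ge2^{-k/2}s_1\cdots s_{r-1}$, and every $r\times r$ minor has modulus
at most $s_1\cdots s_r$. So, for $I=I(Y)$ and $j\notin I$,
\begin{equation}\label{maxvol}
|\langle w_j,v_I\rangle|=\frac{|\det Y_{I\cup\{j\}}|}{\vol(Y_I)}\le K_0\,\sigma(Y),
\qquad K_0=2^{k/2}.
\end{equation}
For fixed $I$, admissibility says that $v_I$ is defined and spans an unstructured
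line, except with probability $e^{-3c_*n}$. The remaining $d$ columns are independent
of $v_I$. By Lemma \ref{arith}(ii), each has $|\langle w_j,v_I\rangle|\le K_0t$ with
conditional probability at most $C_k(t+e^{-c_0n})$. Summing over $I$ proves (i).

\medskip
\textbf{Second step: a local limit theorem.} This step plays the role of the Gaussian
replacement in \cite{SSS}. Consider sequences $t\to0$ with $t\ge e^{-c_0n}$, unit
vectors $v$ spanning unstructured lines, and bounded vectors $u\perp v$. Suppose that
$\|v^*\|_\infty+\|u^*\|_\infty\to0$. If $\psi$ is continuous and integrable and its
Fourier transform $\hat\psi$ has compact support, then
\begin{align*}
\frac1t\,\E\,\psi\Big(\frac{\langle w,v\rangle}t\Big)e^{i\langle w,u\rangle}
&=\frac1{2\pi}\int\hat\psi(t\theta)\,\E e^{i\langle w,\theta v+u\rangle}\,d\theta\\
&=\frac{e^{-|u|^2/2}}{\sqrt{2\pi}}\int\psi+o(1).
\end{align*}
Indeed, for fixed $\theta$ the characteristic function is
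$e^{-(\theta^2+|u|^2)/2}+o(1)$, by the expansion of $\varphi$ at zero. On the range of
integration, $|\theta|=O(1/t)$, its modulus is at most
\[
e^{|u|^2/2-h(\theta v)/4}\le e^{|u|^2/2}\big(e^{-\theta^2/16}+e^{-8c_0n}\big).
\]
The first term is integrable, and the second contributes $o(1)$.

Apply this to $\psi(x)=\psi_0(x)e^{isx}$, where $\psi_0>0$ is a sum of two shifted
Fej\'er kernels, and use L\'evy's continuity theorem for finite measures. We obtain
\[
\P(|\langle w,v\rangle|\le K_0t)\sim2K_0t/\sqrt{2\pi}.
\]
Given this event, $\langle w,v\rangle/t$ is asymptotically uniform on $[-K_0,K_0]$.
Any fixed number of variables $\langle w,u\rangle$, with $u$ as above, are
asymptotically independent of it. They are asymptotically centered Gaussian, with the
Gram matrix of the vectors $u$ as covariance.

\medskip
\textbf{Third step: proof of (ii).} To obtain uniformity it suffices to consider
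arbitrary sequences of $\bB$, regular $A$ and $t$, and to pass to subsequences. Assume
$t\to t_\infty\in[0,\infty]$. For use in (iii), take also $u_1,\dots,u_k\in V^\perp$
with $|u_j|$ convergent and $|A^\top u_j|$ bounded. Put
$R=(\langle w_j,u_j\rangle)_{j\le k}$, and let $R^\infty$ have independent
$N(0,\lim|u_j|^2)$ coordinates. By \eqref{reg}, $\|u_j^*\|_\infty\to0$, and
$\|v^*\|_\infty\to0$ uniformly over unit $v\in V$. We prove (ii) together with the
following statement:
\begin{equation}\label{joint}
\text{given }\sigma(Y)\le t,\qquad (Y,R)\Rightarrow(Y^\infty,R^\infty).
\end{equation}
Here $Y^\infty$ is independent of $R^\infty$, its law does not depend on the $u_j$, and
$\cF$ is almost surely continuous and $d$-dimensional at $Y^\infty$.

If $t_\infty>0$, both statements follow from the CLT for $(Y,R)$, since $\sigma(G_k)$
has a positive density. Let $t_\infty=0$ and fix $I$. The exceptional event of the first
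step has probability $o(t^d)$, and $Y_I$ converges to a standard Gaussian matrix.
Condition on the columns in $I$, and apply the second step to each of the other $d$
columns. Put $x=(\langle w_j,v_I\rangle/t)_{j\notin I}$. Then
\[
\P(\|x\|_\infty\le K_0)\sim\big(2K_0t/\sqrt{2\pi}\big)^d .
\]
Given this event, $(x,Y,R)$ converges to an independent triple
$(x^\circ,Y^\circ,R^\infty)$. The vector $x^\circ$ is uniform on the cube, $Y^\circ_I$ is
standard Gaussian, and the other rows of $Y^\circ$ are conditionally independent standard
Gaussian vectors in the row space of $Y_I^\circ$.

Write $\sigma(Y)=\det(Y^\top Y)^{1/2}/D(Y)$, where $D(Y)$ is $s_1\cdots s_{r-1}$ in Case E
and the volume spanned by columns $2,\dots,r$ in Case H. The vector $Yv_I$ equals
$t(0,x)$, with zeros in the rows of $I$. Therefore
\[
\frac{\sigma(Y)}t=\Psi(x,Y):=\frac{\vol(Y|_{v_I^\perp})}{D(Y)}\,
\operatorname{dist}\big((0,x),\,Y(v_I^\perp)\big).
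\]
The function $\Psi$ is almost surely continuous at $(x^\circ,Y^\circ)$. It is homogeneous
of degree one in $x$, so $\P(\Psi(x^\circ,Y^\circ)=1)=0$. For $I'\ne I$, the quantity
$\vol(Y^\circ_{I'})^2$ is a nonconstant polynomial in the rows outside $I$. So ties with
$\vol(Y^\circ_I)$ have probability zero. By \eqref{maxvol},
\[
t^{-d}\,\P(\sigma(Y)\le t,\ I(Y)=I)\to\Big(\frac{2K_0}{\sqrt{2\pi}}\Big)^d
\P\big(\Psi(x^\circ,Y^\circ)\le1,\ I(Y^\circ)=I\big)>0 .
\]
The same calculation applies to $G_k$ and gives the same limit. Summing over $I$ proves
(ii). Inserting a bounded continuous function of $(Y,R)$ proves \eqref{joint}. The
assertion about $\cF$ holds because, almost surely, $Y^\circ$ has rank $r-1$ and its
columns $2,\dots,r$ are linearly independent.

\medskip
\textbf{Fourth step: proof of (iii).} Put $Q=W_J^\top\Lambda W_J$ and
$Q'=G'^\top\Lambda G'$, where $G'$ is an independent $N\times k$ standard Gaussian matrix.
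Along a subsequence, $\tr\Lambda\to\lambda_\infty$ and $Q'\Rightarrow Q^\infty$. For a
$k\times k$ matrix $\Theta\succeq0$, let $u_j$ be the columns of
$\Lambda^{1/2}G'\Theta^{1/2}$. They lie in $V^\perp$, and $|u_j|$ and $|A^\top u_j|$ are
bounded in probability. Moreover,
\[
e^{-\tr(\Theta Q)/2}=\E_{G'}\exp\Big(i\sum_j\langle w_j,u_j\rangle\Big),\qquad
\sum_j|u_j|^2=\tr(\Theta Q').
\]
Since \eqref{joint} holds along every such sequence of vectors $u_j$, for bounded
continuous $\phi$ we get
\[
\E\big[\phi(Y)e^{-\tr(\Theta Q)/2}\mid\sigma(Y)\le t\big]
\to\E\phi(Y^\infty)\,\E e^{-\tr(\Theta Q^\infty)/2}.
\]
By the continuity theorem for Laplace transforms, the conditional law of $(Y,Q)$ converges
to that of the independent pair $(Y^\infty,Q^\infty)$. For a fixed projection $P$ of rank
$d$,
\[
\E\|P(Q'-\tr\Lambda\cdot I)P\|_{\rm F}^2=d(d+1)\tr\Lambda^2\le2d^2\vartheta .
\]
By Fatou's lemma the same bound holds for $Q^\infty-\lambda_\infty I$, and by independence
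we may take $P=P_{\cF(Y^\infty)}$. Chebyshev's inequality and the portmanteau theorem give
(iii). \qed

\end{document}
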